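# When Feasibility Certifies Stationarity in a Penalty-Based Gauss-Newton Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mezghani, Tran-Dinh, Necoara and Papavasiliou stop their exact-penalty Gauss-Newton algorithm as soon as the constraints are nearly satisfied, with no optimality test. We ask when such a rule can be correct. For a linear objective, once the active set has settled, we prove a cube-root law: along any trajectory of finite length, the gradient mapping is asymptotically smaller than the cube root of the largest remaining constraint violation. No constraint qualification or growth condition is needed, and the exponent $1/3$ is optimal. For quadratic constraints, and for regular analytic ones, a fixed number of consecutive nearly feasible iterates certifies approximate stationarity. For alternating current optimal power flow with any convex cost, two consecutive iterates suffice, and the leading term of our bound is sharp in the tolerance, the regularization and the network diameter. One iterate does not suffice: on a two-bus network, the published procedure stops at a feasible point that is not stationary.

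## 1 Introduction

**Statement of the problem.** Consider

$$\min_{x\in\mathbb R^m} f(x)\quad\text{s.t.}\quad \Psi(x)=0,\ \ x\in\Omega, \tag{1}$$

where $f:\mathbb R^m\to\mathbb R$ is convex, $\Omega$ is compact and convex, and $\Psi:\mathbb R^m\to\mathbb R^n$ is smooth. Mezghani et al. [12] solve (1) by the Gauss-Newton (GN) iteration

$$x^{k+1}=\arg\min_{x\in\Omega}\Big\{f(x)+\beta\,|\Psi(x^k)+\Psi'(x^k)(x-x^k)|+\tfrac{L_k}{2}\|x-x^k\|^2\Big\}. \tag{2}$$

Here $|\cdot|$ is the $\ell_1$-norm and $\|\cdot\|$ is the Euclidean norm.

Their theory measures progress by the norm $g_k:=L_k\|x^{k+1}-x^k\|$ of the gradient mapping. Their implementation instead declares success once $\|\Psi(x^k)\|_\infty\le10^{-5}$. This test ignores the objective, yet the reported costs are within $0.62\%$ of those of IPOPT on all 23 instances. We therefore ask: *when does near feasibility of the GN iterates force near stationarity?*

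**Stopping criteria for Gauss-Newton methods.** Iteration (2) belongs to the prox-linear family [10, 14]. The closest study of termination is by Drusvyatskiy, Ioffe and Lewis [6], who show that a short step certifies proximity to a nearly stationary point. Complexity theory uses the same measure [7, 18], and general-purpose solvers test feasibility and stationarity separately [17].

The classical relation between the two quantities is that a step satisfying the linearized constraints leaves a violation of order at most $g_k^2$. This second-order error underlies the Maratos effect [11]. We need an inequality in the opposite direction. For fixed $L$, summing the descent estimates of [12] over $N$ iterates with violation at most $\varepsilon$ gives only $\min_k g_k^2=O(1/N+\varepsilon)$, so $N$ must grow with the required accuracy. We know of no earlier bound on stationarity in terms of the violations alone.

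Our analysis borrows three ideas. Tracking the optimal value of the subproblem is due to Bolte and Pauwels [4, 15]. Lemma 2.1 is a discrete, constrained relative of the formula for the second derivative of the objective along a gradient flow; see [1]. Ascending chains of ideals are a standard way to bound the length of an observation window in control theory [16].

**The optimal power flow problem.** The main application in [12] is alternating current optimal power flow (AC-OPF), written in the lifted variables of [8, 9]. Successive linearization is also used for this problem in [13]. The lifted constraints are curved in every relevant direction except a common rescaling of the voltages, and any fixed load prevents that rescaling. This geometry gives a much stronger answer than is possible for (1) in general.

**Contributions.**

(i) For linear objectives, we show that $g_k^3$ is bounded by a constant times the remaining length of the trajectory times the largest remaining violation (Theorem 2.1). The bound is attained up to a constant (Proposition 2.1).

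(ii) For quadratic constraints, or analytic ones with independent gradients, we show that a window of fixed length gives a valid feasibility test from every starting point and at every accuracy (Theorem 2.2).

(iii) For AC-OPF, we bound the KKT residual by the violations at two consecutive iterates (Theorem 3.1). This needs no linear cost, constraint qualification, line search or assumption on active sets. The dependence on both violations is optimal, and the one-iterate test can fail (Propositions 3.1 and 3.2).

**Content.** Section 2 treats problem (1), and Section 3 treats AC-OPF. The examples are verified in the Appendix.

## 2 Feasibility and Stationarity in Non-Convex Optimization

### 2.1 Assumptions and notation

We fix $\beta>0$. We assume that $\Psi$ is $C^2$ and that, for $x,\hat x\in\Omega$ and all $u$,

$$|\Psi''(x)[u,u]|\le L_\Psi\|u\|^2,\qquad |(\Psi''(x)-\Psi''(\hat x))[u,u]|\le M\|x-\hat x\|\,\|u\|^2 .$$

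We write

$$d^k:=x^{k+1}-x^k,\qquad \varepsilon_k:=|\Psi(x^k)|,\qquad r^k:=\Psi(x^k)+\Psi'(x^k)d^k .$$

With $\mathcal N_\Omega$ the outward normal cone, the optimality condition of (2) is

$$0\in\partial f(x^{k+1})+\Psi'(x^k)^\top y^k+L_kd^k+\mathcal N_\Omega(x^{k+1}),\qquad y^k\in\beta\,\partial|r^k| . \tag{3}$$

Thus $\|y^k\|_\infty\le\beta$. Moreover, $r^k=0$ whenever $\|y^k\|_\infty<\beta$, which is the condition that [12] suggests for monitoring $\beta$. By (3), the pair $(x^{k+1},y^k)$ satisfies the stationarity condition of (1) up to an error of $(1+\beta L_\Psi/L_k)g_k$.

Some restriction on the convex data is unavoidable. For $\min\{s^2: t=0\}$, the iterates $s_k=(L/(L+2))^ks_0$, $t_k=0$ are all feasible and none is stationary. We therefore consider regions where all the curvature comes from $\Psi$.

**Definition 2.1.** A *flat piece* is a relatively open convex subset of $\Omega$ on which $f$ is affine.

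If $f$ is linear and $\Omega$ is a polytope, iterates with the same active set lie in one flat piece. A convergent sequence eventually stays in one piece under strict complementarity, by the argument of [5]. Indeed, suppose $x^k\to x^*$ and every cluster point of the normal vectors in (3) lies in $\operatorname{ri}\mathcal N_\Omega(x^*)$. For large $k$, the cone $\mathcal N_\Omega(x^{k+1})$ is then a face of $\mathcal N_\Omega(x^*)$ that meets its relative interior, so the two cones coincide.

### 2.2 A cube-root law

The next lemma says that, on a flat piece and up to a third-order term, the method can slow down only by violating the constraints.

**Lemma 2.1.** *Suppose that $0<L_k\le\bar L$ and that $x^k$ lies in a flat piece $\Phi$ for all $k\ge k_0$. Then there are numbers $E_k$ such that, for $k\ge k_0$,*

$$\big|E_k-\tfrac12g_k^2\big|\le\beta\bar L\varepsilon_k,\qquad E_k\le E_{k+1}+\beta\bar L(\varepsilon_k+3\varepsilon_{k+1})+\tfrac{\beta M}{6}L_k\|d^k\|^3 . \tag{4}$$

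*Proof.* Let $\mathcal E$ be the subspace parallel to $\Phi$, and let $b$ be the gradient of $f$ along $\Phi$. Abbreviate $\Psi_k=\Psi(x^k)$ and $J_k=\Psi'(x^k)$. Since $\Phi$ is relatively open, $d^k$ is a local, hence global, minimizer on $\mathcal E$ of the convex function

$$m_k(d):=b^\top d+\beta|\Psi_k+J_kd|+\tfrac{L_k}{2}\|d\|^2 .$$

Set $E_k:=-L_km_k(d^k)$. There is $y\in\beta\,\partial|r^k|$ with $b+J_k^\top y+L_kd^k\perp\mathcal E$. Taking the inner product with $d^k$ and using $y^\top r^k=\beta|r^k|$, we get

$$m_k(d^k)=y^\top\Psi_k-\tfrac{L_k}2\|d^k\|^2 .$$

This proves the first inequality.

For $\psi(t):=\Psi(x^k+td^k)$, integration by parts gives

$$e_k:=\psi'(0)+\psi'(1)-2(\psi(1)-\psi(0))=\int_0^1(2t-1)\big(\psi''(t)-\psi''(\tfrac12)\big)\,dt .$$

Hence $|e_k|\le\frac M6\|d^k\|^3$. Since $\psi'(0)=r^k-\Psi_k$, we have

$$J_{k+1}d^k=2\Psi_{k+1}-\Psi_k-r^k+e_k .$$

We now use the old step as a trial point in the new subproblem. With $t=L_k/L_{k+1}$,

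$$m_{k+1}(d^{k+1})\le m_{k+1}(td^k)\le t\,m_k(d^k)+\beta\big((1+2t)\varepsilon_{k+1}+t\varepsilon_k+t|e_k|\big).$$

Multiplying by $L_{k+1}$ gives the second inequality. ∎

Let $\Lambda_k:=\sum_{j\ge k}\|d^j\|$ be the remaining length of the trajectory. Suppose $f,\Psi,\Omega$ are semialgebraic, or definable in one o-minimal structure, and $L_k$ is found by geometric backtracking from a fixed $L_{\min}$, as in Algorithm 1 of [12]. Then $\Lambda_0<\infty$ and $\{L_k\}$ is bounded, by [15, Theorem 2.2]. So for such data, only the flatness hypothesis below is a restriction.

**Theorem 2.1.** *Suppose that $0<L_{\min}\le L_k\le\bar L$, that $\Lambda_0<\infty$, and that $x^k$ lies in one flat piece for all $k\ge k_0$. For every $k\ge k_0$ with $4\beta M\Lambda_k\le3L_{\min}$, and hence for all large $k$,*

$$g_k^2\le16\,\beta\bar L\sum_{j\ge k}\varepsilon_j,\qquad\qquad g_k^3\le64\,\beta\bar L^2\,\Lambda_k\,\sup_{j\ge k}\varepsilon_j . \tag{5}$$

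*In particular, $g_k=o\big((\sup_{j\ge k}\varepsilon_j)^{1/3}\big)$.*

*Proof.* Since $g_j\to0$, the maximum $g:=\max_{j\ge k}g_j$ is attained at some $i\ge k$. We may assume $g>0$. Let $l>i$ be the first index with $g_l\le g/2$. Sum (4) from $i$ to $l-1$, and use $L_j\|d^j\|^3\le g^2\|d^j\|/L_{\min}$. This gives

$$g^2\le g_l^2+8\beta\bar L\sum_{j=i}^{l}\varepsilon_j+\frac{\beta M\Lambda_k}{3L_{\min}}g^2\le\frac{g^2}{2}+8\beta\bar L\sum_{j=i}^l\varepsilon_j .$$

Thus $g^2\le16\beta\bar L\sum_{j=i}^l\varepsilon_j$, which proves the first bound.

For $i\le j<l$ we have $\|d^j\|\ge g/(2\bar L)$. The last sum therefore has $l-i+1\le2(l-i)\le4\bar L\Lambda_k/g$ terms, which proves the second bound. ∎

When $\Psi$ is quadratic, $M=0$ and (5) holds for every $k\ge k_0$. Summing the first bound shows that the violations alone control the convergence of the iterates.

**Corollary 2.1.** *In the setting of Theorem 2.1, let $x^*=\lim x^k$.*

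(a) *If the iterates are eventually feasible, they are eventually constant.*

(b) *If $\varepsilon_k=O(\varrho^k)$ with $0<\varrho<1$, then $\|x^k-x^*\|=O(\varrho^{k/2})$.*

(c) *If $\varepsilon_k=O(k^{-a})$ with $a>3$, then $\|x^k-x^*\|=O(k^{-(a-3)/2})$.*

The exponent $1/3$ does not depend on how degenerate the limit is. It also cannot be increased, as the following result shows (proof in Appendix A).

**Proposition 2.1.** *Let $p\ge4$ be even. Apply (2) to $\min\{t: s^p-t=0,\ (s,t)\in[-1,1]^2\}$, with $\beta=2$ and fixed $L\ge\beta L_\Psi$, starting from $(s_0,s_0^p)$ with $s_0>0$ small. Then both bounds in (5) are attained up to constant factors, and*

$$g_k\asymp\Big(\sup_{j\ge k}\varepsilon_j\Big)^{\frac{p-1}{3p-4}} .$$

*This exponent tends to $1/3$ as $p\to\infty$.*

### 2.3 A finite stopping test

Theorem 2.1 involves all future iterates. We now show that finitely many past ones are enough. Call the constraints *regular* if, at every feasible point of every closed face of $\Omega$, the Jacobian $\Psi'$ maps the subspace parallel to that face onto $\mathbb R^n$. This follows from the linear independence constraint qualification.

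**Theorem 2.2.** *Let $f$ be linear, let $\Omega$ be a polytope, and fix $L_k=L>\beta L_\Psi/2$. Assume that either*

(i) *$\Psi$ is quadratic, or*

(ii) *$\Psi$ is real analytic and the constraints are regular.*

*Then there are $N\in\mathbb N$ and $C,\alpha>0$, independent of the starting point, with the following property. If $x^k,\dots,x^{k+N}$ lie in the relative interior of the same face of $\Omega$ and $r^k=\dots=r^{k+N-1}=0$, then*

$$g_{k+N-1}\le C\max_{k\le j\le k+N}\varepsilon_j^{\alpha}.$$

The window must depend on the problem. Already for a linear objective on an interval, the method can take arbitrarily many equal feasible steps.

The proof uses curve selection and other basic properties of semialgebraic sets [3], the fact that the ring of analytic germs at a point is Noetherian, and two inequalities of Łojasiewicz [2, §6]:

- **(Ł1)** If $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\alpha$ for some $C,\alpha>0$.
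- **(Ł2)** Near a critical point $x^*$ of an analytic function $h$, we have $|h(x)-h(x^*)|\le C\|\nabla h(x)\|^{1+\mu}$ for some $C,\mu>0$.

*Proof.* There are finitely many faces, so it suffices to treat one closed face $\Phi$ of positive dimension. We work in Euclidean coordinates on its affine hull. Let $b$ and $J$ denote the gradient of $f$ and the Jacobian of $\Psi$ in these coordinates.

**Step 1: reduction to exact feasibility.** A *chain* consists of points $x_0,\dots,x_N\in\Phi$ and multipliers $y_0,\dots,y_{N-1}\in[-\beta,\beta]^n$ such that, with $d_j=x_{j+1}-x_j$,

$$\Psi(x_j)+J(x_j)d_j=0,\qquad b+J(x_j)^\top y_j+Ld_j=0 . \tag{6}$$

By (3), every window in the theorem is a chain. The chains form a compact semianalytic set. By (Ł1), it suffices to find $N$ such that $d_{N-1}=0$ in every *feasible* chain, meaning one with all $\Psi(x_j)=0$. In a feasible chain,

$$J(x_j)d_j=0,\qquad b^\top d_j=-L\|d_j\|^2 . \tag{7}$$

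**Step 2: three consecutive feasible points.** Let $x$, $x^+=x+d$ and $x^++d^+$ be zeros of $\Psi$ linked by (6), with multipliers $y$ and $y^+$. Put $a=d^+-d$. Write $O_3$ for a term of order $(\|d\|+\|d^+\|)^3$, uniformly for nearby points and bounded multipliers. All these terms are zero when $\Psi$ is quadratic.

Taylor's formula gives $\Psi''(x)[d,d]=O_3$ and $\Psi''(x)[d^+,d^+]=O_3$. Since $J(x)d=0$ and $J(x^+)d^+=0$, it follows that

$$J(x^+)d=O_3,\qquad J(x)d^+=-\Psi''(x)[d,d^+]+O_3=\tfrac12\Psi''(x)[a,a]+O_3 .$$

By (6), $La=J(x)^\top y-J(x^+)^\top y^+$. Taking inner products with $d$ and with $d^+$, and subtracting, we obtain

$$L\,a^\top d=O_3,\qquad L\|a\|^2-\tfrac12\,y^\top\Psi''(x)[a,a]=O_3 . \tag{8}$$

**Step 3: case (i).** Take $N\ge n+1$. Since $L>\beta L_\Psi/2$, (8) gives $a=0$. A feasible chain is therefore of the form $x_j=x+jd$, and $\Psi$ vanishes on the whole line $x+\mathbb Rd$. Consider the condition

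$$b+Ld\in\operatorname{range}J(x+td)^\top . \tag{9}$$

It holds for $t=0,\dots,n$. Let $\varrho$ be the maximal rank of the affine pencil $J(x+td)$. The minors of order $\varrho+1$ of $[\,J(x+td)^\top,\ b+Ld\,]$ are polynomials in $t$ of degree at most $n$ with $n+1$ zeros, so they vanish identically. Hence (9) holds whenever the pencil has rank $\varrho$, that is, for all but finitely many $t$.

Let $\mathcal D$ be the set of pairs $(x,d)$ with $x\in\Phi$ and $d\ne0$ such that $b^\top d=-L\|d\|^2$, $\Psi$ vanishes on $x+\mathbb Rd$, and (9) holds for all but finitely many $t$. This set is semialgebraic. We claim that $\|d\|\ge\delta_0$ on $\mathcal D$ for some $\delta_0>0$.

Otherwise, curve selection gives a semialgebraic curve $(x(s),d(s))\in\mathcal D$ with $d(s)\to0$ as $s\downarrow0$. Put

$$\gamma_t(s):=x(s)+t\,d(s)/\|d(s)\| .$$

The set of $(s,t)$ with $b+Ld(s)\notin\operatorname{range}J(\gamma_t(s))^\top$ has finite fibers over $s$, so it has dimension at most one. We can thus choose $t_1\ne t_2$ for which the inclusion holds for all small $s$.

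For $t\in\{t_1,t_2\}$, the curve $\gamma_t$ is bounded and semialgebraic. It is therefore $C^1$ and of finite length on some interval $(0,s_0)$, on which we may assume that $\|d(s)\|$ increases. It lies in $\Psi^{-1}(0)$, so $J(\gamma_t)\gamma_t'=0$ and $b^\top\gamma_t'=-L\,d^\top\gamma_t'$. Integrating gives

$$b^\top\big(\gamma_t(s)-\gamma_t(0^+)\big)=o(\|d(s)\|).$$

On the other hand, $b^\top(\gamma_{t_1}(s)-\gamma_{t_2}(s))=(t_2-t_1)L\|d(s)\|$. Letting $s\downarrow0$ shows that $b^\top\gamma_{t_1}(0^+)=b^\top\gamma_{t_2}(0^+)$. Hence $\|d(s)\|=o(\|d(s)\|)$, which is absurd. This proves the claim. Taking also $N>\operatorname{diam}(\Omega)/\delta_0$ forces $d=0$.

**Step 4: case (ii), near a stationary point.** The Jacobian $J$ is surjective on an open set $O\supset\Phi\cap\Psi^{-1}(0)$. On $O$, system (6) has a unique solution $(d(x),y(x))$, which is analytic in $x$. Put $Tx:=x+d(x)$. On the analytic manifold $\mathcal M:=O\cap\Psi^{-1}(0)$, the gradient of $f|_{\mathcal M}$ is $-Ld(x)$. The set

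$$\mathcal K:=\{x\in\Phi\cap\mathcal M:\ \|y(x)\|_\infty\le\beta\}$$

is compact. Fix $x^*\in\mathcal K$ with $d(x^*)=0$.

The ideals of germs at $x^*$ generated by the components of $\Psi,\Psi\circ T,\dots,\Psi\circ T^j$ increase with $j$, so they stabilize. Hence there is $N_*\ge2$ such that, for every small enough open ball $B=B(x^*,3\rho)$, the set

$$Z:=\{x\in B:\ \Psi(T^jx)=0\text{ for }0\le j\le N_*\}$$

has the following property: if $x\in Z$ and $Tx\in B$, then $Tx\in Z$.

For small $\rho$, the eigenvalues of $y(x)^\top\Psi''(x)$ on $B$ are bounded by a constant smaller than $2L$. Also, $\|d(Tx)\|=O(\|d(x)\|)$, because $d(\cdot)$ is locally Lipschitz. For $x\in Z$, (8) then shows that $a^\top d$ and $\|a\|^2$ are both $O(\|d\|^3)$. Since $\|d^+\|^2-\|d\|^2=2a^\top d+\|a\|^2$, we get

$$\big|\,\|d(Tx)\|-\|d(x)\|\,\big|\le C_1\|d(x)\|^2\qquad(x\in Z). \tag{10}$$

Decrease $\rho$ so that $C_1\|d(x)\|\le\frac12$ on $B$, $e^{4C_1\rho}\le2$, and (Ł2) holds for $f|_{\mathcal M}$ on $B\cap\mathcal M$.

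We claim that $d(x)=0$ for all $x\in Z$ sufficiently near $x^*$. Let $x\in Z$ satisfy $\|x-x^*\|<\rho$ and $0<\delta:=\|d(x)\|<\rho/2$, and put $\delta_j:=\|d(T^jx)\|$. As long as $\sum_{i<j}\delta_i<2\rho$, we have $T^jx\in Z$, and (10) gives

$$|\log(\delta_j/\delta)|\le2C_1\sum_{i<j}\delta_i\le\log2 .$$

Thus $\delta/2\le\delta_j\le2\delta<\rho$, and there is an index $j$ with $\rho\le\sum_{i<j}\delta_i<2\rho$. By (7) and (Ł2),

$$\tfrac12L\rho\,\delta\le L\sum_{i<j}\delta_i^2=f(x)-f(T^jx)\le2C(2\delta)^{1+\mu}.$$

This is impossible for small $\delta$, which proves the claim.

**Step 5: case (ii), conclusion.** Cover the compact set $\{x\in\mathcal K:d(x)=0\}$ by finitely many open neighborhoods given by the claim. Let $U$ be their union, and let $N_1$ be the largest of their numbers $N_*$. On $\mathcal K\setminus U$ we have $\|d(x)\|\ge\delta_0$ for some $\delta_0>0$. Choose $N_2$ with $N_2L\delta_0^2>\max_\Omega f-\min_\Omega f$, and set $N=N_1+N_2$.

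In a feasible chain, $x_0,\dots,x_{N-1}\in\mathcal K$. By (7), some $x_j$ with $j<N_2$ lies in $U$. It is followed by at least $N_1$ feasible points, so it is a fixed point of $T$. Hence $d_{N-1}=0$. ∎

## 3 A Case Study: Stopping Tests for Optimal Power Flow

Generation costs are usually quadratic and line limits are curved, so Section 2 does not apply directly. Here we use the structure of the constraints instead.

### 3.1 Problem settings

**The lifted formulation.** Consider a connected network with diameter $D\ge1$, maximum degree $\Delta$, admittance matrix $Y$ and complex demands $S_i$. As in [12], the variables are $x=(p,q,u)$, where $p,q$ are the generator outputs and $u=(c,s,\theta)$. Put

$$v_i:=\sqrt{c_{ii}},\qquad z_{ij}:=c_{ij}+\mathrm is_{ij},\qquad z_{ji}:=\bar z_{ij},\qquad\theta_{ij}:=\theta_i-\theta_j .$$

For complex numbers, $|\cdot|$ denotes the modulus. Each line contributes a quadratic and a trigonometric component to $\Psi$:

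$$\Psi_q^{ij}=|z_{ij}|^2-c_{ii}c_{jj},\qquad\Psi_t^{ij}=\operatorname{Im}\big(e^{\mathrm i\theta_{ij}}z_{ij}\big).$$

The cost $f$ is any convex function. The set $\Omega$ is any compact convex set on which one reference angle is zero, the bounds $0<\underline V\le v_i\le\overline V$ and $|\theta_{ij}|\le\bar\theta<\pi/2$ hold, and power is balanced:

$$\sum_{g\text{ at }i}(p_g-\mathrm iq_g)-\bar S_i=Y_{ii}c_{ii}+\sum_{j\sim i}Y_{ij}z_{ij}. \tag{11}$$

It may include line limits and other convex constraints.

**Anchors.** Rescaling $(c,s)$ preserves $\Psi=0$, so a step in that direction creates no violation. We assume that at least one bus is an *anchor*, meaning that one of the following holds.

- Its voltage magnitude is fixed. We then set $\kappa_i:=0$.
- It has no generator and $S_i\ne0$. We then set $\kappa_i:=\overline V^3\sum_{j\sim i}|Y_{ij}|\big/\big(\underline V\,|S_i|\big)$.

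Let $K:=D+\min_i\kappa_i$, where the minimum is over the anchors.

**The subproblem.** We use the form implemented in [12, Appendix B]. The two constraint families have penalty weights $\beta_q,\beta_t\in(0,\beta]$, and the regularizer is

$$\tfrac{L_{cs}}2\|(dc,ds)\|^2+\tfrac{L_\theta}2\|d\theta\|^2,\qquad L_{cs},L_\theta\in[0,L].$$

Given $x\in\Omega$, let $x^+$ be any minimizer. A superscript $+$ marks quantities evaluated at $x^+$. Let $r_q:=\Psi_q(x)+\Psi_q'(x)(x^+-x)$, and set

$$\varepsilon:=\|\Psi(x)\|_\infty,\qquad\varepsilon^+:=\|\Psi(x^+)\|_\infty,\qquad\eta:=\|r_q\|_\infty .$$

As in Section 2.1, $\eta=0$ whenever $\beta_q$ exceeds the absolute values of the corresponding multipliers. We measure stationarity by the KKT residual

$$R(x):=\inf\big\{\|\xi+\Psi'(x)^\top y+\nu\|_\infty:\ \xi\in\partial f(x),\ \nu\in\mathcal N_\Omega(x),\ y\in\mathbb R^n\big\}.$$

### 3.2 Two iterates suffice

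The argument rests on an identity for a single line. Define

$$a_{ij}:=v_iv_j,\qquad\zeta_{ij}:=z_{ij}/a_{ij},\qquad\rho_i:=\log(v_i^+/v_i).$$

**Lemma 3.1.** *For every line $(i,j)$, with its indices omitted,*

$$4\sinh^2\frac{\rho_i-\rho_j}{2}+|\zeta^+-\zeta|^2=\frac{\Psi_q(x^+)}{(a^+)^2}-\frac{r_q}{aa^+}+\frac{\Psi_q(x)}{a}\Big(\frac1a-\frac1{a^+}\Big). \tag{12}$$

*Proof.* Since $\Psi_q$ is a quadratic form,

$$r_q+\Psi_q(x)=2\operatorname{Re}(\bar zz^+)-c_{ii}c_{jj}^+-c_{ii}^+c_{jj}.$$

After division by $aa^+$, the right side becomes $2\operatorname{Re}(\bar\zeta\zeta^+)-2\cosh(\rho_i-\rho_j)$. Now substitute

$$2\operatorname{Re}(\bar\zeta\zeta^+)=|\zeta|^2+|\zeta^+|^2-|\zeta^+-\zeta|^2,$$

together with $|\zeta|^2=1+\Psi_q(x)/a^2$ and the same relation at $x^+$. ∎

For two feasible points, (12) is Lagrange's identity for the two pairs of complex voltages. In general, it shows that the old violation enters only through a product with the step.

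**Theorem 3.1.** *There is a constant $C$, depending only on $\underline V,\overline V,\bar\theta$, such that every step with $\varepsilon^+\le\underline V^4/2$ satisfies*

$$\|u^+-u\|_\infty\le CK\omega,\qquad R(x^+)\le C(L+\beta\Delta)K\omega,\qquad\text{where }\ \omega:=\sqrt{\varepsilon^++\eta}+K\varepsilon .$$

*The second bound holds with the multiplier $y$ of the subproblem.*

*Proof.* The constant $C$ may change from line to line. The hypothesis gives $\frac12\le|\zeta_{ij}^+|^2\le\frac32$. Put

$$\sigma:=\max_i|\rho_i|,\qquad\delta^2:=\max_{(i,j)}\big\{(\rho_i-\rho_j)^2+|\zeta^+_{ij}-\zeta_{ij}|^2\big\}.$$

The mean value theorem gives $|1/a-1/a^+|\le2\sigma/\underline V^2$. Since $|t|\le2|\sinh(t/2)|$, Lemma 3.1 yields

$$\delta^2\le\underline V^{-4}(\varepsilon^++\eta+2\sigma\varepsilon). \tag{13}$$

*Voltage magnitudes.* We show that $|\rho_i|\le\kappa_i\delta$ at an anchor $i$. This is clear if $v_i$ is fixed. Otherwise, (11) reads

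$$-\bar S_i/v_i^2=Y_{ii}+\sum_{j\sim i}Y_{ij}\,(v_j/v_i)\,\zeta_{ij}$$

at both $x$ and $x^+$. Between these two points, the left side changes by at least $2|S_i||\rho_i|/\overline V^2$ in modulus. Each factor $(v_j/v_i)\zeta_{ij}$ changes by at most

$$(\overline V/\underline V)\big(|\zeta_{ij}^+|\,|\rho_i-\rho_j|+|\zeta_{ij}^+-\zeta_{ij}|\big)\le2(\overline V/\underline V)\,\delta .$$

Hence $|\rho_i|\le\kappa_i\delta$. Every bus is within $D$ lines of the best anchor, so $\sigma\le K\delta$. Inserting this in (13) and solving the quadratic inequality gives

$$\delta\le\underline V^{-2}\sqrt{\varepsilon^++\eta}+2\underline V^{-4}K\varepsilon\le C\omega .$$

Consequently,

$$|c_{ii}^+-c_{ii}|\le2\overline V^2\sigma\le CK\omega,\qquad|z^+-z|\le|a^+-a|\,|\zeta^+|+a\,|\zeta^+-\zeta|\le CK\omega .$$

*Angles.* The inequality $|\sin(A-B)|\le|\sin A|+|\sin B|$ gives

$$|\zeta^+|\,|\sin(\theta_{ij}^+-\theta_{ij})|\le\big|\operatorname{Im}(e^{\mathrm i\theta^+_{ij}}\zeta^+)\big|+\big|\operatorname{Im}(e^{\mathrm i\theta_{ij}}\zeta^+)\big|\le\frac{\varepsilon^++\varepsilon}{\underline V^2}+\delta\le C\omega .$$

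Since $|\theta_{ij}^+-\theta_{ij}|\le2\bar\theta<\pi$, it follows that $|\theta_{ij}^+-\theta_{ij}|\le C\omega$. Summing along a shortest path from the reference bus gives $|\theta_i^+-\theta_i|\le CD\omega$. This proves the first bound.

*The residual.* The optimality condition of the subproblem provides $y$ with $\|y\|_\infty\le\beta$ and

$$R(x^+)\le L\|u^+-u\|_\infty+\|(\Psi'(x^+)-\Psi'(x))^\top y\|_\infty .$$

Because $|z_{ij}^+|\le C$, each entry of $\Psi'(x^+)-\Psi'(x)$ is at most $C\|u^+-u\|_\infty$ in absolute value. Each variable occurs in at most $2\Delta$ constraints. The second bound follows. ∎

Thus, when $\eta=0$, a KKT residual of order $\sqrt\tau$ is certified by $\varepsilon^+\le\tau$ and $\varepsilon\le\sqrt\tau/K$. The test of [12] only needs one extra comparison, using a number that has already been computed.

The implementation in [12] also skips the line search when the violations decrease, which places it outside the descent analysis of that paper. Theorem 3.1 does not use descent, so it covers this variant.

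**Corollary 3.1.** *Consider any sequence of such steps with bounded parameters, under any acceptance rule. Let $\eta_k$ be the value of $\eta$ at step $k$. If $\Psi(x^k)\to0$ and $\eta_k\to0$, then every cluster point of $\{x^k\}$ is a KKT point. If $\sum_k(\|\Psi(x^k)\|_\infty+\eta_k)^{1/2}<\infty$, then $\{u^k\}$ converges.*

*Proof.* By Theorem 3.1, the residuals tend to zero with bounded multipliers. We can pass to the limit because $\partial f$ is locally bounded and $\partial f$ and $\mathcal N_\Omega$ have closed graphs. Under the last hypothesis, $\sum_k\|u^{k+1}-u^k\|_\infty<\infty$. ∎

### 3.3 Sharpness, and failure of the one-iterate test

Both examples below are verified in Appendix B.

**Proposition 3.1.** *For all $D\ge1$, all $L,\beta>0$ and all sufficiently small $h>0$, there are a path network with $K=D$, a linear generation cost, and a step with $\varepsilon=\eta=0$ and $\varepsilon^+=h^2$ such that*

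$$R(x^+)\ge\tfrac17\,LK\sqrt{\varepsilon^+}.$$

The leading term in Theorem 3.1 is therefore sharp when $\beta=O(L)$. To guarantee a given KKT residual, the feasibility tolerance must shrink like $(LD)^{-2}$ in the worst case.

**Proposition 3.2.** *For every $\varepsilon\in(0,10^{-2}]$, there are a two-bus instance with an anchor and a convex quadratic cost, and an optimal solution $x$ of its second-order cone relaxation, with the following property. We have $\|\Psi(x)\|_\infty=\varepsilon$, and the step from $x$ with the parameters recommended in [12] satisfies*

$$\varepsilon^+=\eta=0,\qquad R(x^+)\ge0.8\,\varepsilon .$$

For $\varepsilon=10^{-2}$, the procedure of [12] started at $x$ accepts this step and stops at a point that is exactly feasible but not stationary. The network does not depend on $\varepsilon$, so the linear dependence on $\varepsilon$ in Theorem 3.1 is also optimal.

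## 4 Conclusion

The constraint violations of the GN iterates carry information about optimality. On flat pieces, they bound the gradient mapping with the optimal exponent $1/3$. For quadratic or regular analytic constraints, a window of fixed length suffices. For AC-OPF, the shortest valid window consists of exactly two iterates.

The results of Section 2 have two limitations. They assume that the active set has settled, and we do not know whether this can be dropped for polytopes. Also, our proof gives no explicit values for $N$ and $\alpha$ in Theorem 2.2. Neither limitation affects Section 3.

## Appendix

In each example, we exhibit a step that satisfies the linearized constraints, together with multipliers smaller in absolute value than the penalty weights. By convexity, such a step solves the penalized subproblem. The solution is unique in each case.

### A The proof of Proposition 2.1

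At a point $(s,t)$, write $\psi=s^p-t$ and $a=ps^{p-1}$. The optimality equations for the step $(d_s,d_t)$ give

$$y=\frac{1+L\psi}{1+a^2},\qquad d_s=-\frac{ya}{L},\qquad d_t=\psi+ad_s .$$

Consider the region $0<s\le s_0$, $0\le\psi\le s$. For small $s_0$, we have $y=1+O(s)\in(0,\beta)$ there. The new point is interior to $\Omega$ and satisfies

$$s^+=s-\tfrac pL\,s^{p-1}(1+O(s)),\qquad\psi^+=(s+d_s)^p-s^p-ad_s\asymp s^{3p-4}.$$

The region is thus invariant, $s_k\downarrow0$, and $s_{k+1}/s_k\to1$. Moreover, $s_{k+1}^{2-p}-s_k^{2-p}\to p(p-2)/L$, so $s_k^{p-2}\asymp1/k$.

For $k\ge1$ we have $\varepsilon_k\asymp s_k^{3p-4}$, and hence $d_t=O(s_k^{2p-2})$. It follows that

$$g_k\asymp s_k^{p-1},\qquad\Lambda_k\asymp s_k,\qquad\sup_{j\ge k}\varepsilon_j\asymp s_k^{3p-4},\qquad\sum_{j\ge k}\varepsilon_j\asymp k\,s_k^{3p-4}\asymp s_k^{2p-2}.$$

All the assertions follow. ∎

### B The proofs of Propositions 3.1 and 3.2

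Generator, line and angle limits are chosen to be inactive. We use the following consequence of the definition of $R$. If $\pm\tau$ are feasible directions of $\Omega$ at $x^+$ and $\Psi'(x^+)\tau=0$, then

$$R(x^+)\ge|\nabla f(x^+)^\top\tau|\,/\,\|\tau\|_1 . \tag{14}$$

**Proof of Proposition 3.1.** Take buses $0,\dots,D$, each with one generator, no demand and voltage fixed at $1$. Let $\theta_0=0$. The lines $(i,i-1)$ are lossless with unit susceptance, and we denote their variables by $z_i=c_i+\mathrm is_i$. Equation (11) determines $p$ and $q$, and gives $s_i=-\sum_{j\ge i}p_j$. Hence $f=\sum_i\gamma_is_i$ is a linear generation cost. We choose

$$\gamma_i:=Lh-y_i,\qquad y_i:=-Lh\sum_{j=i}^Dj .$$

Let $L_{cs}=L_\theta=L$ and $\beta_q=\beta_t=\beta$, and start from the feasible point $z_i=1$, $\theta=0$. The linearized constraints are $dc_i=0$ and $d\theta_i-d\theta_{i-1}+ds_i=0$. They are satisfied by

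$$dc_i=0,\qquad ds_i=-h,\qquad d\theta_i=ih .$$

Give the quadratic constraints zero multipliers, and give the trigonometric ones the multipliers $y_i$. With $y_{D+1}=0$, the stationarity equations are

$$\gamma_i+y_i-Lh=0,\qquad y_i-y_{i+1}+Lih=0 .$$

Both hold, and $|y_i|<\beta$ for small $h$. At the new point, $\Psi_q=h^2$ and $0\le\Psi_t=\sin h-h\cos h\le h^2$ on every line. So $\varepsilon^+=h^2$.

Let $\tau$ rotate the last bus: $d\theta_D=1$ and $dz_D=-\mathrm iz_D^+=-h-\mathrm i$, with the changes in $p,q$ at buses $D-1$ and $D$ given by (11). Then $\Psi'(x^+)\tau=0$ and $\|\tau\|_1=1+3(1+h)\le7$. Also, $|\nabla f^\top\tau|=\gamma_D=L(D+1)h$. Now apply (14). ∎

**Proof of Proposition 3.2.** Take one resistive line, with $Y_{11}=Y_{22}=1$ and $Y_{12}=Y_{21}=-1$. Bus 1 has a generator and no demand. Bus 2 has no generator and demand $S_2=0.1$. Both voltages lie in $[0.9,1.2]$. For a single line, the parameters of [12, Appendix B] are $\beta_t=L_\theta=1$ and $\beta_q=L_{cs}=5$.

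Let $w=c_{22}$, and let $\ell=p-0.1$ be the loss. Equation (11) gives

$$s_{12}=q=0,\qquad c_{12}=w+0.1,\qquad c_{11}=w+0.2+\ell,\qquad\Psi_q=0.01-w\ell .$$

Put $\ell_0=0.01+\varepsilon$ and $\gamma=5(1/\ell_0-1)\ge245$. Take the cost $f=\frac\gamma2(\ell-\ell_0)^2$, which is a convex quadratic function of $p$.

Let $x$ be given by $w=1$, $\ell=\ell_0$ and $\theta=0$. It has cost zero, $\Psi_q=-\varepsilon$ and $\Psi_t=0$. It is therefore optimal for the relaxation $\Psi_q\le0$.

In the subproblem, the angle decouples and $d\theta=0$. The Lagrangian for the remaining variables is

$$\tfrac\gamma2\,d\ell^2+y\,(-\varepsilon-\ell_0\,dw-d\ell)+\tfrac52\big(2\,dw^2+(dw+d\ell)^2\big).$$

Its derivatives in $dw$, $d\ell$ and $y$ vanish at

$$dw=0,\qquad d\ell=-\varepsilon,\qquad y=-5\varepsilon/\ell_0,$$

and $|y|\le\frac52<\beta_q$. Hence $x^+$ has $w=1$ and $\ell=0.01$. It is exactly feasible, and no bound is active.

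Finally, let $\tau$ be given by $d\ell=1$ and $dw=-100$. Then $\Psi'(x^+)\tau=0$, $\|\tau\|_1=300$ and $|\nabla f(x^+)^\top\tau|=\gamma\varepsilon$. By (14), $R(x^+)\ge245\,\varepsilon/300\ge0.8\,\varepsilon$. ∎
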